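# ONLY WELFARE MAXIMIZERS ARE STABLE IN PERFORMATIVE MULTI-OBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a deployed model shifts its own data, repeated gradient descent on one strongly convex loss converges as long as the shift is weaker than the curvature. With several losses the learner must also weight their gradients, and many weighting rules are in use. We determine which of them keep the single-objective guarantee. Consider any locally Lipschitz rule that computes weights from the current loss values and gradient inner products. We prove that it approaches performative Pareto stationarity on every such problem *if and only if* its direction maximizes one fixed quasi-concave welfare function of the objectives' first-order gains. No condition on the gradient geometry is needed, and scale-invariant welfare rules converge at the single-objective linear rate. Every other rule fails on a problem with quadratic losses, from an open set of initializations and for all small stepsizes. Multi-gradient descent, Nash-MTL and dual-cone projection are therefore stable. PCGrad, UPGrad, CAGrad and every rule that responds to loss values are not. Nash-MTL is the only stable rule that is symmetric and independent of the units of the losses.

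## 1 INTRODUCTION

A lender that updates its scoring model also changes how applicants behave, so the next update sees different data. Performative prediction models this with a distribution $D(\theta)$ that depends on the deployed parameter (Perdomo et al., 2020). Suppose that the loss is $\mu$-strongly convex and $L$-smooth, and that $D$ is $\varepsilon$-Lipschitz in Wasserstein distance. The basic theorem of the area says that retraining converges when
$$\varepsilon<\mu/L,$$
and that it can fail otherwise.

Anonymous (2027) introduced **performative multi-objective optimization** (PMOO), in which $m$ losses share this feedback loop. The learner steps along a weighted combination of the $m$ gradients and recomputes the weights after each deployment. That work identifies the interaction between *environment drift* and *multiplier drift* as the main obstacle to convergence. It proves convergence of multi-gradient descent (MGD) and a proximal variant under additional curvature and contraction conditions. These conditions force the Pareto stationary set to be a single point, so they exclude objectives that have different stable points in the parameter space.

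This leaves open whether adaptive weights are compatible with performative feedback when the objectives conflict, and if so, which ones. Static theory does not answer the question. Without feedback, every convex combination of the gradients that conflicts with none of them approaches stationarity (Hu et al., 2026), because the sum of the losses decreases. With feedback, the losses need not decrease.

We give a complete answer for memoryless, locally Lipschitz rules. The dividing line is whether the rule acts like a planner with consistent preferences over the gains of the objectives. Appendix A reviews earlier work. Our contributions are:

- We prove that a rule is stable throughout the regime $\varepsilon<\mu/L$ exactly when it maximizes a fixed welfare function. An equivalent local condition is that a certain *curl* of the rule vanishes (Sec. 3).
- We identify the scale-invariant stable rules. They are MGD with the simplex replaced by another closed convex set, and all of them converge linearly (Sec. 3).
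- For every other rule we construct a quadratic problem with an invariant region on which stationarity fails by a fixed margin. We deduce a characterization of Nash bargaining by convergence (Sec. 4).
- We classify the standard multi-task weighting rules (Sec. 5).

## 2 Problem Setup

We use the PMOO model with $\Theta=\mathbb R^d$, a Euclidean data space and $m\ge2$ objectives. Let $J_i(\tilde\theta;\theta)=\mathbb E_{Z\sim D(\theta)}\ell_i(\tilde\theta;Z)$, assumed finite, and write
$$V_i(\theta)=J_i(\theta;\theta),\quad g_i(\theta)=\nabla_1J_i(\theta;\theta),\quad G=[g_1,\dots,g_m],\quad H=G^\top G .$$
Let $\Delta_m$ be the probability simplex and put $\|\lambda\|_H=(\lambda^\top H\lambda)^{1/2}=\|G\lambda\|$. A point is **performative Pareto stationary** (PPS) if the residual
$$\operatorname{res}(\theta)=\min_{\lambda\in\Delta_m}\|G(\theta)\lambda\|$$
vanishes. The residual is the length of the MGD direction.

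**Assumption 2.1** (Admissible problem)**.** *Each $\ell_i(\cdot;z)$ is $\mu_i$-strongly convex. Each $\nabla_\theta\ell_i$ is $L_i$-Lipschitz in $\theta$ and $L_i$-Lipschitz in $z$. Moreover, $W_1(D(\theta),D(\theta'))\le\varepsilon\|\theta-\theta'\|$ and $\alpha:=\min_i(\mu_i-\varepsilon L_i)>0$.*

This is the scalar condition, imposed on each objective separately. We write $L=\max_iL_i$.

**Weighting rules.** Let $\mathbb S_{++}$ be the cone of positive definite $m\times m$ matrices. Fix a nonempty open convex set $\mathcal V\subseteq\mathbb R^m$ of possible loss values, such as $\mathbb R^m$ or $(0,\infty)^m$. We consider problems with $V(\theta)\in\mathcal V$ for all $\theta$.

**Definition 2.2** (Rule)**.** A *rule* is a locally Lipschitz map $\lambda:\mathbb S_{++}\times\mathcal V\to\Delta_m$. At an input $(H,v)$ with $H$ singular, it may return any limit of $\lambda(H^k,v^k)$ along a sequence $(H^k,v^k)\to(H,v)$ with $H^k\succ0$.

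Dependence on $G$ through $H$ means that the weights are unaffected by rotations of the parameter space. Methods with unnormalized nonnegative weights are included by moving the normalization into the stepsize.

**Algorithm 1** Repeated descent with a weighting rule

Require: initial $\theta_0$, rule $\lambda$, stepsize $\eta>0$

1: **for** $t=0,1,\dots$ **do**
2: Deploy $\theta_t$ and observe $G_t=G(\theta_t)$, $H_t=G_t^\top G_t$ and $V(\theta_t)$
3: Set $\lambda_t=\lambda(H_t,V(\theta_t))$ and $a_t=G_t\lambda_t$
4: If $a_t=0$, stop; otherwise set $\theta_{t+1}=\theta_t-\eta a_t$
5: **end for**

If the algorithm stops, then $\theta_t$ is PPS, and we regard all sequences as constant from then on. We always have $\operatorname{res}(\theta_t)\le\|a_t\|$.

**Definition 2.3** (Stable rule)**.** A rule is *stable* if $a_t\to0$ for every admissible problem, every $\theta_0$ and every $\eta\in(0,1/L]$.

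**Lemma 2.4** (Progress under the previous weights)**.** *Let the problem be admissible, let $\eta\in(0,1/L]$ and put $r=1-\eta\alpha$. For any rule, the iterates are bounded and*
$$\|\lambda_t\|_{H_{t+1}}\le r\,\|\lambda_t\|_{H_t}.\tag{1}$$

Since the residual is continuous, the iterates of a stable rule approach the set of PPS points.

**Why the classification is nontrivial.** Both sides of (1) use the same weights. The next step uses $\lambda_{t+1}$, and the change of weights may undo the progress. A contraction argument cannot resolve this, because MGD has a continuum of fixed points when the objectives conflict.

Counterexamples are also constrained. For each fixed weight vector the update is a contraction, so a failure must be driven by the rule's own changes of weights. One fixed map $D$ must sustain those changes forever.

## 3 Welfare Rules and Convergence Analysis

A step in direction $-n$, with $\|n\|\le1$, gives objective $i$ the first-order *gain* $\langle g_i,n\rangle$ in the frozen environment. For $H\succ0$, the attainable gain vectors form the ellipsoid
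$$E_H=\{G^\top n:\|n\|\le1\}=\{y\in\mathbb R^m:y^\top H^{-1}y\le1\}.$$
A rule uses $n=G\lambda/\|G\lambda\|$, where $\lambda=\lambda(H,v)$. It therefore selects the gain vector
$$y(H,v)=H\lambda/\|\lambda\|_H .$$
This is the unique maximizer of $\lambda^\top y$ over $E_H$, and the maximum is $\|\lambda\|_H$.

**Definition 3.1** (Welfare rule)**.** A rule is a *welfare rule* if there is a quasi-concave, coordinatewise nondecreasing $W:\mathbb R^m\to\mathbb R$ such that $y(H,v)$ is the unique maximizer of $W$ over $E_H$ for every $(H,v)\in\mathbb S_{++}\times\mathcal V$.

Fixed weights $w$ correspond to $W(y)=w^\top y$, and MGD corresponds to $W(y)=\min_iy_i$. The function $W$ evaluates *gains*, so a welfare rule need not minimize any scalarization of the losses. Since $\lambda\propto H^{-1}y$, a welfare rule does not depend on $v$. We drop $v$ from the notation whenever a rule ignores it.

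**Definition 3.2** (Curl)**.** Let the rule be differentiable at $(H,v)$, with value $\lambda$ and derivative $D\lambda$. Call a perturbation $\xi=(X,v')$, with $X$ symmetric, *neutral* if $\lambda^\top X\lambda=0$. For neutral $\xi_1,\xi_2$, define
$$\operatorname{curl}(\xi_1,\xi_2)=\lambda^\top X_2\,D\lambda[\xi_1]-\lambda^\top X_1\,D\lambda[\xi_2].$$

A neutral perturbation leaves the combined gradient's length unchanged under the current weights. The curl measures the net effect of reweighting along a small loop of such perturbations.

**Theorem 3.3** (Classification of stable rules)**.** *For every $m\ge2$ and every rule, the following are equivalent:*

*(i) the rule is stable;*

*(ii) its curl vanishes at every point of differentiability;*

*(iii) it is a welfare rule.*

For a welfare rule, (1) implies that the best attainable welfare $\max_{E_{H_t}}W$ decreases after each deployment, so the learner runs out of available improvements. The converse says that every stable rule has such a quantity. Its proof has to recover a preference over gain vectors, together with its convexity, from convergence alone.

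The standard gradient-based rules are *scale-invariant*, meaning that $\lambda(cH,v)=\lambda(H,v)$ for all $c>0$. For these the classification is explicit.

**Theorem 3.4** (Minimum-norm form and linear convergence)**.** *The scale-invariant stable rules are exactly the maps*
$$\lambda(H)\ \propto\ \arg\min_{w\in\Lambda}\ w^\top Hw,\tag{2}$$
*where $\Lambda\subseteq\mathbb R^m_+$ is nonempty, closed and convex, and $0\notin\Lambda$. For each such rule, every admissible problem and every $\eta\in(0,1/L]$, the iterates converge to a PPS point $\theta^\star$, and*
$$\|a_t\|\le(1-\eta\alpha)^t\,\|G_0\|_{\rm op},\qquad\|\theta_t-\theta^\star\|\le\frac{(1-\eta\alpha)^t}{\alpha}\,\|G_0\|_{\rm op}.$$

The bounds do not depend on $\Lambda$. They allow conflicting objectives, linearly dependent gradients and weights that never settle. The choice $\Lambda=\Delta_m$ is MGD.

## 4 Non-Convergence Analysis

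### 4.1 Trapping regions from nonzero curl

The implication (i)$\Rightarrow$(ii) follows from a stronger statement, which uses the rule only near one input. Write $a(\theta)=G(\theta)\lambda(H(\theta),V(\theta))$.

**Theorem 4.1** (Robust failure)**.** *Suppose that a $\Delta_m$-valued weight map is continuous near $(H_0,v_0)\in\mathbb S_{++}\times\mathcal V$, and is differentiable with nonzero curl at that point. Then there is an admissible problem in dimension $3m$ of the form*
$$\ell_i(\theta;z)=\tfrac12\|\theta-c_i(z)\|^2+b_i(z),\qquad D(\theta)=\delta_{\varepsilon\theta},\qquad\mu_i=L_i=1,\quad\varepsilon<1,$$
*a compact set $\mathcal K$ with nonempty interior, and $\eta_0>0$, such that for all $\theta\in\mathcal K$:*

*(i) $\operatorname{res}(\theta)^2\ge\sigma_{\min}(H_0)/(2m)$;*

*(ii) $\theta-\eta\,(a(\theta)+e)\in\mathcal K$ whenever $0\le\eta\le\eta_0$ and $\|e\|\le\eta_0$.*

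By Theorem 3.3, this applies to every rule that is not a welfare rule. A single problem defeats all stepsize schedules bounded by $\eta_0$, including decaying and adaptive ones. It does so from an open set of initializations and despite small errors in the update. In particular, Theorem 3.3 remains true if stability only requires $\inf_t\operatorname{res}(\theta_t)=0$, for almost every $\theta_0$ and for stepsizes below a problem-dependent bound.

The construction makes the model rotate in $m$ planes at different frequencies. Each rotation carries the rule's input around a small neutral loop. The resulting oscillation of the weights pushes the model outward, at an average rate proportional to the curl. This push overcomes the inward pull of strong convexity and keeps the iterates near a torus.

### 4.2 Consequences for the design of rules

**Corollary 4.2** (A test for instability)**.** *A stable rule ignores the loss values and satisfies*
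$$\lambda(H+uu^\top)=\lambda(H)\qquad\text{whenever }u^\top\lambda(H)=0.\tag{3}$$
*Locally, the curl is nonzero at any point where $D\lambda[(uu^\top,0)]\ne0$ for some $u$ with $u^\top\lambda=0$.*

Condition (3) is a form of independence of irrelevant alternatives. The perturbation adds only gain vectors that the current weights rank below the chosen one, and the rule must not react to them.

Call a rule *symmetric* if permuting the objectives permutes the weights. Call it *unit-free* if rescaling individual gradients leaves its direction unchanged, that is, if $\lambda(SHS)\propto S^{-1}\lambda(H)$ for every positive diagonal $S$.

**Corollary 4.3** (Nash bargaining from convergence)**.** *Exactly one rule is stable, symmetric and unit-free. It is Nash-MTL (Navon et al., 2022), whose weights make $\lambda_i(H\lambda)_i$ equal for all $i$.*

Nash (1950) obtained his bargaining solution by postulating independence of irrelevant alternatives. Here convergence under feedback takes the place of that axiom.

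## 5 Examples

All verdicts below are exact calculations. We write $\mathbf 1$ for the all-ones vector and $e_i$ for the standard basis vectors.

**Stable rules.** The following rules have the form (2), so they converge linearly.

| Rule | $\Lambda$ |
|---|---|
| Fixed weights $\bar w$ | $\{\bar w\}$ |
| MGD (Fliege & Svaiter, 2000; Désidéri, 2012) | $\Delta_m$ |
| Capped MGD (Hu et al., 2026) | $\{w\in\Delta_m:w\le C\mathbf 1\}$ |
| Nash-MTL (Navon et al., 2022) | $\{w\ge0:\prod_iw_i\ge1\}$ |
| Dual-cone projection of the mean gradient (see Quinton & Rey, 2024) | $\{w\ge\mathbf 1/m\}$ |

The anchored MGD of Anonymous (2027) minimizes $\lambda^\top H\lambda+\gamma\|\lambda-\bar\lambda\|^2$ over $\Delta_m$, and it is not scale-invariant. It is a welfare rule for
$$W(y)=\min_{\lambda\in\Delta_m}\big\{(\lambda^\top y)_+^2+\gamma\|\lambda-\bar\lambda\|^2\big\}.$$
Indeed, $W$ is nondecreasing and its superlevel sets are intersections of half-spaces. At $y=y(H)$, the two convex objectives in $\lambda$ have the same value and gradient at $\lambda(H)$, so $\lambda(H)$ minimizes both. At any other $y\in E_H$, substituting $\lambda(H)$ gives a smaller value. Anchored MGD is therefore stable for every $\gamma>0$.

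**PCGrad and UPGrad** (Yu et al., 2020; Quinton & Rey, 2024)**.** At $H=\operatorname{diag}(1,2,1,\dots,1)$, both rules use uniform weights. Take $u=e_1-e_2$. The leading block of $H+uu^\top$ is $\left(\begin{smallmatrix}2&-1\\-1&3\end{smallmatrix}\right)$. Both rules then replace $g_1$ by $g_1+g_2/3$ and $g_2$ by $g_2+g_1/2$. The new weights are proportional to $(3/2,4/3,1,\dots,1)$, which violates (3). Both rules are unstable for every $m\ge2$. In contrast, UPGrad with simplex weights approaches stationarity on all smooth static problems that are bounded below (Hu et al., 2026).

**CAGrad** (Liu et al., 2021a)**.** Let $\bar g$ be the mean gradient and let $0<c<1$. CAGrad maximizes $\min_i\langle g_i,a\rangle$ subject to $\|a-\bar g\|\le c\|\bar g\|$. Consider inputs near $H=\operatorname{diag}(h^2,1,\dots,1)$ with $h$ small. Only the first objective is active there, so
$$\lambda\propto\mathbf 1/m+c\tau e_1,\qquad\tau=\|\bar g\|/\|g_1\|.$$
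Choose $u\perp\lambda$ with $u_1\ne0$, so that $u^\top\mathbf 1/m=-c\tau u_1$. The derivative of $\log\tau^2$ in direction $uu^\top$ is $(c^2-1)u_1^2/h^2\ne0$. Theorem 4.1 therefore applies for every $m\ge2$.

**Normalized gradients.** Let $m\ge3$, $u=e_1-e_2$ and $H=I+tuu^\top$. Averaging the normalized gradients gives
$$\lambda\propto\big((1+t)^{-1/2},(1+t)^{-1/2},1,\dots,1\big).$$
Near $H=I$, both MGD on normalized gradients and IMTL-G (Liu et al., 2021b) use $\lambda\propto H^{-1}(\sqrt{H_{ii}})_i$. Along this path, that vector equals
$$\big((1+t)^{1/2},(1+t)^{1/2},1,\dots,1\big).$$
All three rules have nonzero curl at $I$.

**Loss-based weights.** Any dependence on the loss values makes a rule unstable. Examples are $\lambda_i\propto e^{V_i}$, which favors the objectives that are doing worst, and $\lambda_i\propto1/V_i$. Without feedback, both give the gradient direction of a scalarization.

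**Blended weights.** Averaging the weights of two stable rules can destroy stability. At $H=\operatorname{diag}(1,3)$, the average of the MGD weights and the uniform weights is $(5/8,3/8)$. Adding $uu^\top$ with $u=(3,-5)$ changes the first MGD weight from $3/4$ to $43/68$, which violates (3).

## 6 Conclusion

Multiplier drift is compatible with every admissible performative environment exactly when the multipliers come from a fixed preference over gains. Such rules inherit the full scalar convergence regime, and the scale-invariant ones also inherit its linear rate. Any other rule in our class can be kept in motion forever by a fixed environment, even though a common descent direction is available at every step.

## A Related work

**Performative prediction.** The scalar threshold, and the contraction argument behind Lemma 2.4, come from Perdomo et al. (2020). Just above the threshold, computing a stable point is PPAD-hard (Anagnostides et al., 2026), although stable mixtures of models remain attainable (Farina & Perdomo, 2026). The PMOO model, the PPS concept and the question of multiplier drift are due to Anonymous (2027).

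**Gradient aggregation.** Hu et al. (2026) give general sufficient conditions for static convergence. They also write many aggregators as solutions of a convex problem in the gains, with a dual close to (2). Navon et al. (2022) had earlier treated the gains as utilities in a bargaining problem. We therefore do not claim welfare maximization as a new design principle. Our result is that it is both necessary and sufficient under feedback. Boudou et al. (2026) show that only positively affine aggregators always preserve monotonicity. Theorem 3.3 shows that a much larger class preserves convergence. For $\Lambda=\Delta_m$, the rate argument in Theorem 3.4 is essentially the iteration of Nadler (1969) for set-valued contractions.

**Integrability in economics and games.** The links between utility, acyclic choice and integrability are classical (Houthakker, 1950; Hurwicz & Richter, 1979), and Peters & Wakker (1991) study revealed preference in bargaining. Our curl is an analogue of asymmetry of the Slutsky matrix. Hofbauer & Sandholm (2009) use integrability of revision protocols as a sufficient condition for convergence in stable games. Mabrok & Shamma (2016) and Abdelraouf et al. (2026) prove converse passivity theorems by destabilizing an equilibrium. Our failure occurs away from all stationary points. Two standard tools enter the proofs: first-order averaging (Sanders et al., 2007) and the Frobenius theorem for Lipschitz distributions (Simić, 1996). We prove the versions that we use.

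## B Discussion

**Scope of the theorem.** The convergence proofs use only that the maps $\theta\mapsto\theta-\eta g_i(\theta)$ are contractions. For small stepsizes, the classification therefore also holds when arbitrary strongly monotone Lipschitz vector fields are aggregated, as in monotone games with several criteria.

**Limitations.** Theorem 4.1 produces some $\varepsilon<\mu/L$, which may be very close to the threshold. No margin can hold uniformly over rules. To see this, suppose that a rule satisfies $\|G\lambda-G\lambda^\circ\|\le\zeta\|G\lambda^\circ\|$ for a minimum-norm rule $\lambda^\circ$. Each $g_i$ is $(1+\varepsilon)L$-Lipschitz, so along the iterates of $\lambda$, inequality (1) holds for $\lambda^\circ_t$ with factor $1-\eta\alpha+\eta\zeta(1+\varepsilon)L$. The proof in Appendix C.3 then gives convergence whenever $\zeta(1+\varepsilon)L<\alpha$.

For welfare rules that are not scale-invariant, we prove convergence to the PPS set but not to a single point. The classification does not cover rules with memory, such as proximal MGD, or discontinuous rules, or sampling noise.

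**Future directions.** Each unstable rule has a critical value of $\varepsilon L/\mu$, which Theorem 4.1 shows to be below one. Computing it for PCGrad or UPGrad would show how much feedback these methods tolerate.

## C Proofs

### C.1 Proof of Lemma 2.4

For fixed $\theta$ and $\eta\le1/L$, the map $x\mapsto x-\eta\nabla_1J_i(x;\theta)$ is $(1-\eta\mu_i)$-Lipschitz. By Kantorovich–Rubinstein duality, $\nabla_1J_i(x;\cdot)$ is $\varepsilon L_i$-Lipschitz. Hence $\theta\mapsto\theta-\eta g_i(\theta)$ is $r$-Lipschitz. So is $T_\lambda(\theta)=\theta-\eta G(\theta)\lambda$ for every $\lambda\in\Delta_m$.

It follows that $\|\theta_{t+1}\|\le r\|\theta_t\|+\eta\max_i\|g_i(0)\|$, which gives boundedness. Also,
$$\eta\|G_{t+1}\lambda_t\|=\|T_{\lambda_t}(\theta_t)-T_{\lambda_t}(\theta_{t+1})\|\le r\|\theta_t-\theta_{t+1}\|=r\eta\|G_t\lambda_t\|.\qquad\square$$

### C.2 Proof of Theorem 3.3

**(i)$\Rightarrow$(ii).** This follows from Theorem 4.1, whose proof in Appendix C.4 is independent of this section.

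**(iii)$\Rightarrow$(i).** We first show that for $H\succ0$, $\lambda=\lambda(H)$ and any $y'\in\mathbb R^m$,
$$\lambda^\top y'<\|\lambda\|_H\quad\Longrightarrow\quad W(y')<W(y(H)).\tag{4}$$
Put $y=y(H)$. The outer normal of $E_H$ at $y$ is a positive multiple of $\lambda$, and $\lambda^\top(y'-y)<0$. So $y''=y+c(y'-y)$ lies in $E_H\setminus\{y\}$ for small $c>0$. Quasi-concavity and uniqueness of the maximizer give
$$\min\{W(y),W(y')\}\le W(y'')<W(y),$$
which proves (4).

Call a pair $S=(H,\lambda)$ a *state* if it is a limit of pairs $(H^k,\lambda(H^k))$ with $H^k\succ0$. For states $S=(H,\lambda)$ and $S'=(H',\lambda')$, write $S\rhd S'$ if $\|\lambda\|_{H'}<\|\lambda\|_H$.

If both matrices are positive definite and $S\rhd S'$, then $\lambda^\top y(H')\le\|\lambda\|_{H'}<\|\lambda\|_H$. By (4), $W(y(H'))<W(y(H))$. Thus $\rhd$ has no cycle among positive definite states. A cycle consists of finitely many strict inequalities, so it would survive approximation. Hence $\rhd$ has no cycle among any states.

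Now run Algorithm 1, and assume that it never stops. The states $S_t=(H_t,\lambda_t)$ are bounded, and (1) gives $S_t\rhd S_{t+1}$. Suppose that $a_t\not\to0$. Then there is a subsequence along which $S_t$ converges and $\|a_t\|$ has a positive limit. For $t<t'$ tending to infinity in this subsequence,
$$\|\lambda_{t'}\|_{H_{t+1}}\le\|\lambda_t\|_{H_{t+1}}+o(1)\le r\|a_t\|+o(1)=r\|a_{t'}\|+o(1)<\|\lambda_{t'}\|_{H_{t'}}.$$
This gives a cycle $S_{t+1}\rhd\dots\rhd S_{t'}\rhd S_{t+1}$, a contradiction.

**(ii)$\Rightarrow$(iii).** We integrate the rule to obtain potentials on matrices, and then convert them into a function on gain vectors.

*Step 1: potentials.* For $q\in\mathbb R$, $p=(H,v)$ and $\xi=(X,v')$, define
$$\beta(q,p)[\xi]=\frac{\lambda^\top X\lambda}{\lambda^\top H\lambda},\qquad\lambda=\lambda(e^{-q}H,v).$$
This is locally Lipschitz in $(q,p)$, and its absolute value is at most $\|X\|_{\rm op}/\sigma_{\min}(H)$. By the theorems of Rademacher and Fubini, the rule is differentiable at $(e^{-q}H,v)$ for almost every $(q,p)$.

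At such a point, fix $\xi_1,\xi_2$ and put
$$\beta_k=\beta[\xi_k],\qquad\tilde\xi_k=\big(e^{-q}(X_k-\beta_kH),\,v'_k\big).$$
Both $\tilde\xi_k$ are neutral. The chain rule gives
$$(\partial_{\xi_1}+\beta_1\partial_q)\,\beta[\xi_2]=\frac{2\lambda^\top(X_2-\beta_2H)\,D\lambda[\tilde\xi_1]}{\lambda^\top H\lambda}-\beta_1\beta_2 .$$
Subtracting the same expression with the indices exchanged leaves $2e^q\operatorname{curl}(\tilde\xi_1,\tilde\xi_2)/\lambda^\top H\lambda$, which is zero. By Lemma C.1, the equation $dq=\beta(q,p)$ has a unique global $C^1$ solution through each initial condition. Since $\beta[(0,v')]=0$, the solutions do not depend on $v$.

For $H\succ0$, let $Q_H=e^q$, where $q$ is the solution that vanishes at $H$. Then $Q_H(H)=1$, and for all $K\succ0$ and $v\in\mathcal V$,
$$\nabla\log Q_H(K)=\frac{\lambda\lambda^\top}{\lambda^\top K\lambda},\qquad\lambda=\lambda\big(K/Q_H(K),v\big).\tag{5}$$
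Taking $K=H$ shows that the rule does not depend on $v$. The gradient in (5) is positive semidefinite and has inner product $1$ with $K$. Hence $Q_H$ is monotone in the semidefinite order, and $Q_H(cK)=cQ_H(K)$ for $c>0$.

Define $U(H)=1/Q_H(I)$. By uniqueness, $Q_H-Q_{H'}$ is either identically zero or nowhere zero, so its sign is constant. Evaluating it at $I$ and at $H'$ gives
$$\operatorname{sign}\big(U(H')-U(H)\big)=\operatorname{sign}\big(Q_H(H')-1\big).\tag{6}$$

*Step 2: each potential is constant along a ray.* Fix $H$, and write $Q=Q_H$, $y=y(H)$ and $N=H-yy^\top$. Since $y^\top H^{-1}y=1$, the matrix $N$ is positive semidefinite, with kernel spanned by $\lambda(H)$. We claim that
$$Q(yy^\top+\sigma N)=1\qquad\text{for all }\sigma>0.\tag{7}$$
The argument is a matrix version of the fact that gradient lines of a solution of the eikonal equation are geodesics.

Consider the differential equation
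$$\dot K=kk^\top,\qquad k=K\lambda/\|\lambda\|_K,\qquad\lambda=\lambda(K/Q(K)),\qquad K(0)=H.$$
Since $0\preceq kk^\top\preceq K$, we have $e^{-|t|}H\preceq K(t)\preceq e^{|t|}H$, so the solution exists for all $t\in\mathbb R$. By (5) and Jacobi's formula,
$$\tfrac{d}{dt}\log Q(K)=1,\qquad\tfrac d{dt}\log\det K=k^\top K^{-1}k=1 .$$

For $t>0$, the eigenvalues of $H^{-1}K(t)$ are at least $1$ and have product $e^t$. By monotonicity and homogeneity of $Q$, the largest is at least $Q(K(t))=e^t$. For $t<0$, they are at most $1$ and have product $e^t$, and the smallest is at most $e^t$. In both cases the eigenvalues must be $e^t,1,\dots,1$.

Thus, for $t\ne0$, the matrix $K(t)-H=\int_0^tkk^\top$ has rank one. Every vector in its kernel is orthogonal to $k(0)=y$, so it is a multiple of $yy^\top$. The determinant identifies the multiple, giving $K(t)=N+e^tyy^\top$. Dividing by $e^t$ proves (7).

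*Step 3: global comparisons.* Let $\lambda=\lambda(H)$, let $K\succ0$, and take any $c>\|\lambda\|_K^2/\|\lambda\|_H^2$. The quadratic form $cyy^\top-K$ is positive on $\ker N\setminus\{0\}$. Hence $K\preceq c(yy^\top+\sigma N)$ for large $\sigma$. By (7), $Q_H(K)\le c$. Therefore
$$Q_H(K)\le\frac{\|\lambda(H)\|_K^2}{\|\lambda(H)\|_H^2}\qquad\text{for all }H,K\succ0.\tag{8}$$

Next suppose that $U(H')\le U(H)$, and put $\lambda'=\lambda(H')$ and $K_\sigma=yy^\top+\sigma N$. By (6) and (7), $U(K_\sigma)=U(H)\ge U(H')$. By (6) and (8),
$$1\le Q_{H'}(K_\sigma)\le\|\lambda'\|^2_{K_\sigma}/\|\lambda'\|^2_{H'}.$$
Letting $\sigma\to0$ gives $|\lambda'^\top y|\ge\|\lambda'\|_{H'}>0$.

The set $\{H':U(H')\le U(H)\}=\{Q_H\le1\}$ is connected, because it is the image of $\mathbb S_{++}\times(0,1]$ under $(K,c)\mapsto cK/Q_H(K)$. On this set, $\lambda(H')^\top y$ is continuous and nonzero, and it is positive at $H'=H$. We conclude that
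$$U(H')\le U(H)\quad\Longrightarrow\quad\lambda(H')^\top y(H)\ge\|\lambda(H')\|_{H'}.\tag{9}$$

*Step 4: the welfare function.* For $y\in\mathbb R^m$, define
$$W(y)=\inf\big\{U(K):K\succ0,\ \lambda(K)^\top y<\|\lambda(K)\|_K\big\}.$$
Large multiples of $I$ satisfy the constraint, so $0\le W<\infty$. For every $c$,
$$\{W\ge c\}=\bigcap_{K:\,U(K)<c}\big\{y:\lambda(K)^\top y\ge\|\lambda(K)\|_K\big\}.$$
These sets are convex and upward closed. So $W$ is quasi-concave and nondecreasing.

By (9), $W(y(H))\ge U(H)$. Any other $y\in E_H$ satisfies $\lambda(H)^\top y<\|\lambda(H)\|_H$. By continuity, the same inequality holds with $cH$ in place of $H$, for some $c<1$. Then $W(y)\le U(cH)<U(H)$ by (6). Thus $y(H)$ is the unique maximizer of $W$ over $E_H$. $\square$

### C.3 Proof of Theorem 3.4

**Minimum-norm rules are stable.** Let $w$ and $w'$ be the minimizers in (2) at $H$ and $H'$. Adding their optimality conditions gives
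$$\|w-w'\|_H^2\le(w-w')^\top(H'-H)w' .$$
The minimizers are locally bounded, so they are locally Lipschitz in $H$. Since $\mathbf 1^\top w$ is bounded away from zero on $\Lambda$, (2) defines a rule, and this rule is scale-invariant.

Put $W(y)=\max\{0,\inf_{u\in\Lambda}u^\top y\}$, which is quasi-concave and nondecreasing. Optimality gives $u^\top Hw\ge w^\top Hw$ for all $u\in\Lambda$, so $W(y(H))=\|w\|_H$. Every other $y\in E_H$ has $W(y)\le(w^\top y)_+<\|w\|_H$. The rule is therefore a welfare rule, and it is stable by Theorem 3.3.

**Scale-invariant stable rules have the form (2).** Use the potentials of Appendix C.2, and let $Q=Q_I$. Let $\Lambda$ be the closed convex hull of the vectors
$$w(H)=\lambda(H)/\|\lambda(H)\|_H,\qquad Q(H)=1.$$
Fix $H$ with $Q(H)=1$. By (6) and (9), $u^\top y(H)\ge1$ for all $u\in\Lambda$. Hence $0\notin\Lambda$, and
$$\|u\|_H\ge u^\top y(H)\ge1=\|w(H)\|_H .$$
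So (2) holds when $Q(H)=1$. By scale invariance it holds for all $H\succ0$.

**Rate.** Rescale $\Lambda$ so that $Q(H):=\min_{w\in\Lambda}w^\top Hw$ satisfies $Q(I)=1$. For $H,K\succ0$ and $\lambda=\lambda(H)$, we have
$$Q(K)\,\|\lambda\|_H^2\le Q(H)\,\|\lambda\|_K^2,\qquad\|\lambda\|_H^2\le Q(H)\le\|H\|_{\rm op}.\tag{10}$$
The first inequality evaluates the minimizer for $H$ at $K$. The second is the case $K=I$, together with $\|\lambda\|\le1$. The third evaluates the minimizer for $I$ at $H$.

For each $t$, take a positive definite sequence $H^k\to H_t$ with $\lambda(H^k)\to\lambda_t$. Pass to a subsequence on which $Q(H^k)$ converges, and call the limit $Q_t$. Taking limits in (10) and using (1) gives
$$Q_{t+1}\|a_t\|^2\le r^2Q_t\|a_t\|^2,\qquad\|a_t\|^2\le Q_t\le\|G_t\|_{\rm op}^2 .$$
Until the algorithm stops, $Q_{t+1}\le r^2Q_t$. Hence $\|a_t\|\le r^t\|G_0\|_{\rm op}$ for all $t$. Summing the step lengths, with $\eta/(1-r)=1/\alpha$, gives convergence and the distance bound. The limit is PPS because the residual is continuous. $\square$

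### C.4 Proof of Theorem 4.1

Let $\lambda_0$ and $D\lambda$ be the value and derivative of the weight map at $(H_0,v_0)$. Choose neutral $\xi_1,\xi_2$ with $\kappa:=\operatorname{curl}(\xi_1,\xi_2)>0$, exchanging them if necessary. For $n=(n^1,n^2)\in\mathbb R^2$, write
$$\xi(n)=n^1\xi_1+n^2\xi_2=(X(n),v'(n)).$$
Let $R$ be the counterclockwise rotation of $\mathbb R^2$ by a right angle. We first construct strongly monotone vector fields, and then realize them as a performative problem.

**Step 1: the fields.** Choose $\omega\in\mathbb R^m$ with distinct positive entries such that $\max_j\omega_j<2\min_j\omega_j$ and $\|\omega\|=\|\lambda_0\|_{H_0}$. A sum of two entries exceeds any single entry, so
$$k^\top\omega\ne0\qquad\text{for all }k\in\mathbb Z^m\text{ with }1\le\|k\|_1\le3.\tag{11}$$
Choose an orthogonal matrix $O$ with $OH_0^{1/2}\lambda_0=\omega$, and let $\gamma_j^\top$ be the rows of $OH_0^{1/2}$. Then
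$$\sum_j\gamma_j\gamma_j^\top=H_0,\qquad\gamma_j^\top\lambda_0=\omega_j .$$

For $j\in[m]$, define the linear functions
$$\pi_j(n)=X(n)\lambda_0/\omega_j,\qquad Y_j(n)=X(n)-\gamma_j\pi_j(n)^\top-\pi_j(n)\gamma_j^\top .$$
Neutrality gives $\pi_j(n)^\top\lambda_0=0$, and therefore $Y_j(n)\lambda_0=0$. Define $P_j\in\mathbb R^{2\times m}$ by $P_j^\top Rn=\pi_j(n)$. Then $P_j\lambda_0=0$ and $P_j^\top n=-\pi_j(Rn)$.

The state is $(x,w)$, where $x=(x_1,\dots,x_m)\in(\mathbb R^2)^m$ and $w\in\mathbb R^m$. Let $\Pi$ be the orthogonal projector onto $\lambda_0^\perp$, and put
$$C(x)=\tfrac12\sum_jY_j(x_j),\qquad B_ix=C(x)e_i .$$
The matrix $C(x)$ is symmetric and annihilates $\lambda_0$. Hence $\Pi C=C\Pi=C$ and $\sum_i\lambda_{0,i}B_i=0$.

For small $s>0$, set $\nu=s^2\kappa/(4\max_j\omega_j)$ and
$$\psi(x,w)=\sum_j\Big(\tfrac\nu2\|x_j\|^2+\tfrac12(\|x_j\|-1)_+^2\Big)+\tfrac12\|w\|^2 .$$
Define the fields $f_1,\dots,f_m$ on $\mathbb R^{3m}$ by their blocks:
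$$\begin{aligned}f_i^{x_j}&=(\gamma_j)_i\,Rx_j+sP_je_i-\sqrt s\,(B_i^\top w)_j+\nabla_{x_j}\psi,\\ f_i^{w}&=\sqrt s\,(\Pi e_i+B_ix)+w.\end{aligned}$$
Each $f_i$ is the sum of $\nabla\psi$, a constant and a skew-symmetric linear map. It is therefore Lipschitz, and it is $\nu$-strongly monotone once $\nu\le1$.

We prescribe the loss values
$$\tilde V(x,w)=v_0+s\sum_jv'(\hat x_j),$$
where $\hat x_j$ is the projection of $x_j$ onto the disc of radius $2$. For small $s$, these values lie in $\mathcal V$.

**Step 2: the weights near a torus.** Write $x_j=\rho_jn_j$ with $n_j=(\cos\varphi_j,\sin\varphi_j)$, and let $\mathbf n=(n_1,\dots,n_m)$. Put $\delta=s^{5/4}$. All estimates in Steps 2 and 3 are uniform, as $s\to0$, on the tube
$$\mathcal T=\{|\rho_j-1|\le2\delta\text{ for all }j,\ \|w\|\le\delta\}.$$

Let $F=[f_1,\dots,f_m]$. Its $x_j$-block is $Rn_j\gamma_j^\top+sP_j+O(\delta)$, and its $w$-block is $\sqrt s\,(\Pi+C(\mathbf n))+O(\delta)$. Therefore
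$$\begin{aligned}F^\top F&=H_0+s\sum_j\big(\gamma_j\pi_j(n_j)^\top+\pi_j(n_j)\gamma_j^\top\big)+s\big(\Pi+2C(\mathbf n)+C(\mathbf n)^2\big)+O(\delta)\\&=H_0+s\Big(\sum_jX(n_j)+\Pi+C(\mathbf n)^2\Big)+O(\delta).\end{aligned}\tag{12}$$
By differentiability at $(H_0,v_0)$, the weights $\lambda=\lambda(F^\top F,\tilde V)$ satisfy
$$\lambda=\lambda_0+s\,\zeta(\varphi)+o(s),\qquad\zeta(\varphi)=D\lambda\Big[\sum_j\xi(n_j)+\big(\Pi+C(\mathbf n)^2,0\big)\Big].$$

**Step 3: the averaged radial motion.** Let $a=F\lambda$. Using $\mathbf 1^\top\lambda=1$ and the identities of Step 1, we get
$$\begin{aligned}a^{x_j}&=(\gamma_j^\top\lambda)\rho_jRn_j+sP_j(\lambda-\lambda_0)+\big(\nu\rho_j+(\rho_j-1)_+\big)n_j+O(s^{3/2}\delta),\\ a^w&=w+O(s^{3/2}).\end{aligned}$$
For a smooth function $h$ of the state, write $\dot h=-\langle\nabla h,a\rangle$. Then
$$\begin{aligned}\dot\varphi_j&=-\omega_j+O(s),\qquad\dot w=-w+O(s^{3/2}),\\ \dot\rho_j&=s^2A_j(\varphi)-\nu-(\rho_j-1)_++o(s^2),\end{aligned}\tag{13}$$
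where
$$A_j(\varphi)=\pi_j(Rn_j)^\top\zeta(\varphi)=\omega_j^{-1}\lambda_0^\top X(Rn_j)\,\zeta(\varphi).$$

The function $A_j$ is a trigonometric polynomial of total degree at most $3$. We compute its mean over the torus. The terms coming from $\Pi+C(\mathbf n)^2$ are odd in $\mathbf n$, so they have mean zero. The terms coming from $\xi(n_l)$ with $l\ne j$ also have mean zero. Since $X(Rn_j)=-\sin\varphi_j\,X_1+\cos\varphi_j\,X_2$, the remaining term has mean
$$\frac{\lambda_0^\top X_2D\lambda[\xi_1]-\lambda_0^\top X_1D\lambda[\xi_2]}{2\omega_j}=\frac{\kappa}{2\omega_j}.$$

By (11), we can divide each nonconstant Fourier coefficient of $A_j$, of frequency $k$, by $\mathrm i\,k^\top\omega$. This gives a real trigonometric polynomial $\chi_j$, independent of $s$, with
$$\omega^\top\nabla\chi_j=A_j-\kappa/(2\omega_j).$$
By (13), the corrected radius $\tilde\rho_j=\rho_j+s^2\chi_j(\varphi)$ satisfies
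$$\dot{\tilde\rho}_j=\frac{s^2\kappa}{2\omega_j}-\nu-(\rho_j-1)_++o(s^2)\ \ge\ \nu-(\rho_j-1)_++o(s^2).\tag{14}$$

**Step 4: the invariant region.** Let $\mathcal K_0$ be the set of states, with all $x_j\ne0$, at which the following $2m+1$ functions are nonnegative:
$$h_j^-=\tilde\rho_j-1+\delta,\qquad h_j^+=1+\delta-\rho_j,\qquad h^w=\delta^2-\|w\|^2 .$$
For small $s$ we have $s^2|\chi_j|\le\delta/2$. So $\mathcal K_0$ is a compact subset of $\mathcal T$, and its interior contains the torus $\{\rho_j=1\text{ for all }j,\ w=0\}$. At points of $\mathcal K_0$, for small $s$:

- If $h_j^-=0$, then $\rho_j<1$, and (14) gives $\dot h_j^-\ge\nu+o(s^2)>0$.
- If $h_j^+=0$, then (13) gives $\dot h_j^+=\delta+O(s^2)>0$.
- If $h^w=0$, then (13) gives $\dot h^w=2\delta^2+O(\delta s^{3/2})>0$.

Fix such an $s$. By (12), we can take it small enough that $F^\top F\succeq H_0/2$ and the weights are continuous on $\mathcal T$.

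Let $h$ be any of the $2m+1$ functions. By compactness, there is $c>0$ such that $\dot h\ge c$ on $\mathcal K_0\cap\{h\le c\}$. Since $h$ is smooth near $\mathcal K_0$, we have uniformly for $\vartheta\in\mathcal K_0$,
$$h\big(\vartheta-\eta(a+e)\big)=h(\vartheta)+\eta\,\dot h(\vartheta)+O(\eta\|e\|+\eta^2).$$
For small $\eta$ and $\|e\|$, the right side is nonnegative, whether $h(\vartheta)\le c$ or $h(\vartheta)>c$. Thus $\mathcal K_0$ is invariant under all such updates.

**Step 5: realization.** Let $M>\nu$ be a Lipschitz constant for all the $f_i$. Put $\tau=\nu/M^2$ and $g_i(\theta)=f_i(\tau\theta)$. Expanding the square shows that $\theta\mapsto\theta-g_i(\theta)$ is Lipschitz with constant
$$\varepsilon=\sqrt{1-2\tau\nu+\tau^2M^2}=\sqrt{1-\nu^2/M^2}\in(0,1).$$
Take $D(\theta)=\delta_{\varepsilon\theta}$, which is $\varepsilon$-sensitive, and set
$$c_i(z)=z/\varepsilon-g_i(z/\varepsilon),\qquad b_i(z)=\tilde V_i(\tau z/\varepsilon)-\tfrac12\|g_i(z/\varepsilon)\|^2 .$$
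Each $c_i$ is $1$-Lipschitz. The losses $\ell_i=\frac12\|\theta-c_i(z)\|^2+b_i(z)$ therefore satisfy Assumption 2.1 with $\mu_i=L_i=1$. Their decoupled gradients are $g_i(\theta)$, and their values are $\tilde V_i(\tau\theta)$.

A step of size $\eta$ for $\theta$ is a step of size $\tau\eta$ for $\vartheta=\tau\theta$. So $\mathcal K=\tau^{-1}\mathcal K_0$ satisfies (ii) for some $\eta_0>0$. Property (i) follows from $H\succeq H_0/2$ on $\mathcal K$ and $\|\lambda\|^2\ge1/m$ on $\Delta_m$. $\square$

### C.5 Proof of Corollary 4.2

A stable rule is a welfare rule, so it ignores $v$. Let $\lambda=\lambda(H)$, let $u\perp\lambda$ and put $H'=H+uu^\top$. Since $H'\lambda=H\lambda$, the point $y(H)$ is also the unique maximizer of $\lambda^\top y$ over $E_{H'}$. By (4), it maximizes $W$ over $E_{H'}$. Hence $y(H')=y(H)$, and $\lambda(H')\propto H'^{-1}H\lambda=\lambda$.

For the local statement, put $\xi_1=(uu^\top,0)$. The entries of $D\lambda[\xi_1]$ sum to zero. If this vector is nonzero, it is therefore not a multiple of $\lambda$, and we can choose $u'\perp\lambda$ with $u'^\top D\lambda[\xi_1]\ne0$. Put $\xi_2=(u'\lambda^\top+\lambda u'^\top,0)$. Both perturbations are neutral, and
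$$\operatorname{curl}(\xi_1,\xi_2)=\|\lambda\|^2\,u'^\top D\lambda[\xi_1]\ne0.\qquad\square$$

### C.6 Proof of Corollary 4.3

Nash-MTL is the rule (2) with $\Lambda=\{w\ge0:\prod_iw_i\ge1\}$. Its optimality condition, which is necessary and sufficient, says that the numbers $\lambda_i(H\lambda)_i$ are equal and positive. Permutations preserve $\Lambda$, and positive diagonal matrices map it to multiples of itself. So this rule is stable, symmetric and unit-free.

Conversely, let a rule have these three properties. Being unit-free, it is scale-invariant. By (5), $Q=Q_I$ satisfies
$$\nabla\log Q(H)=\frac{\lambda\lambda^\top}{\lambda^\top H\lambda},\qquad\lambda=\lambda(H).$$
Since the rule is unit-free, $H\mapsto\log Q(SHS)$ has the same gradient. Hence $\log Q(SHS)-\log Q(H)$ does not depend on $H$.

Differentiating in $S_{ii}$ at $S=I$ shows that $\lambda_i(H\lambda)_i/\lambda^\top H\lambda$ does not depend on $H$. By symmetry, its value at $H=I$ is $1/m$. This is the optimality condition of Nash-MTL. $\square$

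### C.7 Auxiliary lemma

The following is a version of the Lipschitz Frobenius theorem (cf. Simić, 1996).

**Lemma C.1.** *Let $\mathcal P\subseteq\mathbb R^N$ be open and convex. Let $\beta:\mathbb R\times\mathcal P\to\mathbb R^N$ be locally Lipschitz, and bounded on $\mathbb R\times\mathcal C$ for every compact $\mathcal C\subset\mathcal P$. Suppose that*
$$\Phi_{kl}(\beta):=\partial_k\beta_l+\beta_k\partial_q\beta_l-\partial_l\beta_k-\beta_l\partial_q\beta_k=0$$
*almost everywhere, for all $k,l$. Then for every $(q_0,p_0)$ there is a unique $q\in C^1(\mathcal P)$ with $\nabla q(p)=\beta(q(p),p)$ and $q(p_0)=q_0$.*

*Proof.* Put $u=p-p_0$ and $p_t=p_0+tu$. Any solution must satisfy $q(p)=z(1,p)$, where
$$\partial_tz=\beta(z,p_t)^\top u,\qquad z(0,p)=q_0 .$$
This equation has a unique solution on $[0,1]$. That proves uniqueness and defines a candidate $q$.

Restrict $p$ to a bounded open convex set that contains $p_0$ and has closure in $\mathcal P$. Let $\beta^\delta$ be a mollification of $\beta$ at scale $\delta$, and define $z^\delta$ and $q^\delta$ from it in the same way. These trajectories remain in a compact set that does not depend on $\delta$.

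On that set, $\beta^\delta=\beta+O(\delta)$, and the derivatives of $\beta^\delta$ are uniformly bounded. Since $\beta_k$ varies by $O(\delta)$ over the support of the mollifier,
$$\beta_k^\delta\,\partial_q\beta_l^\delta=(\beta_k\partial_q\beta_l)^\delta+O(\delta).$$
Hence $\Phi_{kl}(\beta^\delta)=O(\delta)$ uniformly.

Let $\mathcal E_k(t)=\partial_{p_k}z^\delta-t\,\beta_k^\delta(z^\delta,p_t)$. Then $\mathcal E_k(0)=0$, and direct differentiation gives
$$\partial_t\mathcal E_k=\big(u^\top\partial_q\beta^\delta\big)\,\mathcal E_k+t\sum_l\Phi_{kl}(\beta^\delta)\,u_l .$$
By Grönwall's inequality, $\mathcal E_k(1)=O(\delta)$. That is, $\nabla q^\delta(p)=\beta^\delta(q^\delta(p),p)+O(\delta)$.

Grönwall's inequality also gives $q^\delta\to q$ uniformly. So the gradients $\nabla q^\delta$ converge uniformly to $\beta(q(p),p)$. Thus $q$ is $C^1$ and solves the equation on the chosen set. Such sets cover $\mathcal P$. $\square$
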